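# Online Multiprocessor Scheduling at Nearly the Cost of a Minimum Cut

Claude

*Autonomous unpublished manuscript*

Abstract—**Stone showed that a minimum cut gives an optimal assignment of program modules to two processors when all costs are known in advance. We show that nearly the same cost can be attained when the costs change from phase to phase, future phases are unknown, and each move of a module must be paid for. Suppose that there are $m$ modules, each move costs one unit, and the phases do not depend on the scheduler's random choices. A randomized polynomial-time scheduler then has expected total cost at most $1+\varepsilon$ times the execution and communication cost of any schedule, plus $A$ times the sum of $m$ and that schedule's number of moves, where $A=O(\varepsilon^{-1}\log^5(2m/\varepsilon))$. Convex function chasing gives $A=O(m/\varepsilon)$. We show that $A=\Omega(\varepsilon^{-1}+\log m)$ is necessary for $\varepsilon\le 1/4$. For $n\ge3$ processors the upper bound holds with $2(1+\varepsilon)$ as the factor on communication and with $mn$ inside the logarithm.**

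Index Terms—**Competitive analysis, cutsets, distributed computers, dynamic reassignment, online algorithms, semidefinite programming.**

## I. Introduction

A program that runs on several processors pays for executing its modules and for communication between modules on different processors. Stone [22] proved that for two processors the assignments correspond to the cutsets of a network, with equal costs, so that one maximum flow yields an optimal assignment. For three or more processors the problem is NP-hard [14], and Kleinberg and Tardos [18] approximate it within a factor of two.

These results take the costs as given and fixed. Stone observed that costs shift as a program runs, and he asked how the expense of reassigning modules could be brought into the problem. Bokhari [7] answered for two processors when the entire sequence of phases is known beforehand: a minimum cut in a larger network gives the optimal schedule.

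In this paper we drop the assumption that the future is known, and ask how much of the exactness of the minimum cut survives. We seek a scheduler whose total cost is at most $1+\varepsilon$ times the running cost of any schedule, plus $A$ times that schedule's reassignment cost, plus a start-up term. The question is how small $A$ can be.

The best earlier bound we know comes from convex function chasing [1], [21]. In a $d$-dimensional normed space, Sellke's algorithm [21] has service cost at most the offline optimum and movement at most $d$ times the optimum. Applied to the usual convex extension of the cut function, with the norm multiplied by $m/\varepsilon$, it gives $A=O(m/\varepsilon)$ for $m$ modules and two processors. Algorithms for metrical task systems [8], [10] work on all $n^m$ assignments and have competitive ratio $O(m^2\log^2 n)$. Online balanced partitioning [4], [6] is a related problem with capacity constraints in place of execution costs.

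For two processors and equal reassignment costs we obtain $A=O(\varepsilon^{-1}\log^5(2m/\varepsilon))$. This is exponentially smaller in $m$, and it is optimal up to logarithmic factors in both $m$ and $1/\varepsilon$. For more processors we match the offline factor of two, up to $1+\varepsilon$. Unequal reassignment costs are allowed, with their normalized sum taking the place of $m$.

Several ingredients are borrowed. Squared Euclidean metrics as relaxations of cuts come from [3], and matrix entropy as a regularizer from [2], [16], [23]. Encoding a changing solution as one sparse vector in a dyadic dictionary is an idea from dynamic regret [24]. We also use McShane's extension formula [20], rebuilding by a binary counter [5], the fusion penalty of [17], and the rounding of [11], [18]. Two steps join them. A small change in entropy allows an old fractional assignment to be repaired cheaply and almost without loss. A separate copy of the regularizer for each time scale pays for these repairs.

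Section II describes the model, and Section III collects two tools. Section IV gives the two-processor scheduler and the lower bounds. Section V treats more processors, and Section VI lists open questions.

## II. The Multiprocessor Model with Reassignment

There is a set $V$ of $m$ modules, and there are processors $1,\dots,n$ with $n\ge2$. An *assignment* $z$ maps modules to processors. In phase $t$, module $v$ costs $a_t(v,i)\ge0$ to execute on processor $i$. An unordered pair of modules costs $c_t(u,v)\ge0$ if they are on different processors. The running cost of the phase is Stone's objective,

$$f_t(z)=\sum_v a_t(v,z(v))+\sum_{\{u,v\}:\,z(u)\ne z(v)}c_t(u,v).$$

Moving module $v$ costs $r_v>0$. We choose units so that $\min_v r_v=1$, and put

$$M=\sum_v r_v,\qquad r(z,z')=\sum_{v:\,z(v)\ne z'(v)}r_v .$$

Thus $M=m$ when all moves cost the same.

A *schedule* $y$ is a sequence of assignments $y_0,y_1,\dots,y_T$, with $y_t$ used in phase $t$. Write $E(y)$ for its total execution cost, $C(y)$ for its total communication cost, and $R(y)=\sum_t r(y_{t-1},y_t)$ for its reassignment cost.

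An *online scheduler* starts from a given $z_0$. It sees the costs of phase $t$ and then chooses $z_t$, without knowledge of later phases. It may use random numbers, and the sequence of phases is fixed independently of them.

Solving each phase separately does not work. With one module whose execution costs alternate between $(\delta,0)$ and $(0,\delta)$, that policy pays $1$ per phase, while standing still averages $\delta/2$.

We take all costs to be finite. A forbidden placement of $v$ can be given a cost larger than the sum of $2r_v$, $\sum_u c_t(u,v)$, and the cost of some permitted placement. If the scheduler ever proposes it, a round trip to the permitted processor is cheaper.

## III. Fractional Assignments and Matrix Entropy

A *weighting* $\phi$ consists of numbers $\phi_i(v)\ge0$, which measure how far module $v$ is placed on processor $i$. Let $\alpha=1$ if $n=2$, and $\alpha=2$ otherwise. Define

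$$F_t(\phi)=\sum_{v,i}a_t(v,i)\phi_i(v)+\frac\alpha2\sum_{\{u,v\},i}c_t(u,v)|\phi_i(u)-\phi_i(v)|,\qquad \|\phi\|=\sum_{v,i}r_v|\phi_i(v)|.$$

The first tool fuses nearly equal weights. The result is at least as good as every nearby weighting, in every possible phase.

*Lemma 1:* For each $\gamma>0$ there is a map $\phi\mapsto\hat\phi$ on weightings, computable by convex quadratic programming, with the following properties.

1) $\hat\phi_i(v)\ge\phi_i(v)-3M\gamma$.

2) $F_t(\hat\phi)\le F_t(\psi)$ for every $t$ and every weighting $\psi$ whose entries are within $\gamma$ of those of $\phi$.

3) $\|\hat\phi-\hat\chi\|\le\|\phi-\chi\|$ for all weightings $\phi,\chi$.

*Proof:* Treat each $i$ separately and omit the subscript. Let $g$ minimize

$$\frac12\sum_v r_v(g(v)-\phi(v))^2+\gamma\sum_{\{u,v\}}r_ur_v|g(u)-g(v)|,$$

and put $\hat\phi=\max\{0,\,g-(M+1)\gamma\}$. The optimality condition is

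$$\phi(u)=g(u)+\gamma\sum_{v\ne u}r_vs_{uv},\tag{1}$$

where $s_{uv}=-s_{vu}\in[-1,1]$, and $s_{uv}$ is the sign of $g(u)-g(v)$ when that difference is nonzero. Hence $|g-\phi|\le M\gamma$. This gives 1), and also $\hat\phi\le\max\{0,\phi-\gamma\}\le\psi$.

If $g(u)>g(w)$, then $s_{uv}\ge s_{wv}$ for every other $v$. By (1), $\phi(u)-\phi(w)\ge g(u)-g(w)+2\gamma$. Therefore $|\hat\phi(u)-\hat\phi(w)|\le|\psi(u)-\psi(w)|$ for every pair, and 2) follows.

For 3), let $g',s'$ belong to $\chi$, and let $P=\{u:g(u)>g'(u)\}$. For $u\in P$ and $v\notin P$ we have $g(u)-g(v)>g'(u)-g'(v)$, so $s_{uv}\ge s'_{uv}$. Subtract the two versions of (1), multiply by $r_u$, and sum over $P$. The terms with both ends in $P$ cancel, leaving

$$\sum_{u\in P}r_u(g(u)-g'(u))\le\sum_{u\in P}r_u(\phi(u)-\chi(u)).$$

Add the corresponding inequality for $\{u:g(u)<g'(u)\}$. Shifting and truncating do not increase differences, so 3) follows. ∎

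The second tool concerns real symmetric matrices. Write $\langle L,Y\rangle=\operatorname{tr}LY$. For positive definite $Y,Y'$ let

$$\Delta(Y',Y)=\operatorname{tr}(Y'\ln Y'-Y'\ln Y-Y'+Y).$$

This is the amount by which the convex function $\operatorname{tr}Y'\ln Y'$ exceeds its tangent at $Y$. We use two standard facts [12]. Klein's inequality states that $\Delta\ge0$. The Golden–Thompson inequality states that $\operatorname{tr}e^{N+N'}\le\operatorname{tr}(e^Ne^{N'})$ for symmetric $N,N'$.

*Lemma 2:* Let $0\preceq L\preceq I$, $0<\eta\le1/2$, and $\kappa=1/(1-\eta)$. Then both $\langle L,Y'\rangle-\kappa\langle L,Y\rangle$ and $\langle L,Y\rangle-\kappa\langle L,Y'\rangle$ are at most $2\Delta(Y',Y)/\eta$.

*Proof:* Let $N=\pm\eta L$. Klein's inequality for $Y'$ and $e^{\ln Y+N}$, followed by Golden–Thompson, gives

$$\Delta(Y',Y)\ge\langle N,Y'\rangle-\langle e^N-I,Y\rangle .$$

Since $e^N-I\preceq N+N^2\preceq N+\eta^2L$, we obtain

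$$|\langle L,Y'\rangle-\langle L,Y\rangle|\le\eta\langle L,Y\rangle+\Delta(Y',Y)/\eta .$$

Both claims follow, because $1+\eta\le\kappa\le2$. ∎

## IV. The Solution to the Online Two-Processor Problem

We first construct a deterministic sequence of weightings and then round it. The construction is written for general $n$, since Section V uses it unchanged.

For now let $0<\varepsilon\le1/20$. Given a positive integer $H$, set

$$\eta=\frac{\varepsilon}{4H},\qquad \kappa=\frac1{1-\eta},\qquad \beta=\frac{64H}{\eta},\qquad B=\frac H\varepsilon,$$

$$\gamma=\frac{\varepsilon}{3Mn},\qquad \xi=2^{-H},\qquad \tau=\frac{\xi}{mn},\qquad K=2^H-1,$$

$$A=2B+1+2\beta H^2\ln(1+2^HM/\tau).$$

Choose the least $H$ for which

$$K\gamma\ge 2AM/\varepsilon+2.\tag{2}$$

Since $A=O(\varepsilon^{-1}H^4(H+\log Mn))$, we have $H=O(\log(Mn/\varepsilon))$ and $A=O(\varepsilon^{-1}\log^5(Mn/\varepsilon))$. Note also that $A\ge10$ and $\kappa^H\le1+\varepsilon$.

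The scheduler divides time into *blocks* and starts afresh in each. Number the phases of a block $1,2,\dots$. The scheduler recomputes only at *checkpoints* $0=t_0<t_1<\cdots$, chosen by a rule given below. The block ends with checkpoint $t_K$.

For $1\le k\le K$, let $2^{\nu(k)}$ be the largest power of two dividing $k$. Call $p(k)=k-2^{\nu(k)}$ the *parent* of $k$.

### The relaxation

Let $\mathcal D$ be the family of dyadic intervals of $\{0,\dots,K\}$ of lengths $1,2,\dots,2^{H-1}$. Each index lies in exactly $H$ of them, and every interval of indices is a disjoint union of at most $2H$ of them. In $\mathbb R^{V\times\mathcal D}$, with standard basis $e_{v,J}$, put

$$b_{v,j}=r_v^{-1/2}\sum_{J\in\mathcal D:\,j\in J}e_{v,J}.$$

For fixed $j$ these vectors are orthogonal, and $|b_{v,j}|^2=H/r_v$. Introduce an extra point $o$, with $b_{o,j}=0$, and let $(o,t)$ mean $o$ for every $t$.

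*Definition:* A *$k$-solution* $s=(d,X)$ gives, for each processor $i$, a pseudometric $d_i$ on $\{o\}\cup(V\times\{0,\dots,t_k\})$ and a positive semidefinite matrix $X_i$ indexed by $V\times\mathcal D$, subject to three conditions.

1) $\sum_i d_i((v,t),o)=1$ for every module $v$ and time $t$.

2) For $j\le k$ and $u,v\in V\cup\{o\}$,
$$d_i((u,t_j),(v,t_j))=(b_{u,j}-b_{v,j})^{\mathsf T}X_i(b_{u,j}-b_{v,j}).$$

3) $\operatorname{tr}X_i\le2^{H+1}M$.

The $k$-solutions form a compact convex set. A $k$-solution restricts to a $j$-solution for each $j<k$. Its cost in phase $t$ is

$$\begin{aligned}w_t(s)={}&\sum_{v,i}a_t(v,i)\,d_i((v,t),o)+\frac\alpha2\sum_{\{u,v\},i}c_t(u,v)\,d_i((u,t),(v,t))\\&+B\sum_{v,i}r_v\,d_i((v,t-1),(v,t)).\end{aligned}$$

Write $W_{j,k}=\sum_{t_j<t\le t_k}w_t$.

### The objective

Define

$$D(X,X')=\sum_i\Delta(X_i+\tau I,\,X'_i+\tau I),\qquad Q(X)=D(X,0).$$

At checkpoint $k$ we compute a $k$-solution $s^k=(d^k,X^k)$. Once $X^j$ is known, let $Q_j(X)=Q(X)-D(X,X^j)$. This is the affine tangent of $Q$ at $X^j$, and $Q_j\le Q$. Let $[k]_h$ be $k$ rounded down to a multiple of $2^h$, and set

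$$\bar G_k=W_{0,k}+\beta\sum_{h=0}^{H-1}Q_{[k]_h}.$$

Let $G_k$ be the same expression with each occurrence of $Q_k$ replaced by $Q$. Thus the $h$th copy of $Q$ is used in full when $2^h$ divides $k$, and is frozen to its latest tangent otherwise. The function $G_k$ is convex, and its definition involves only solutions already computed.

We choose $s^k$ by minimizing $G_k$ accurately enough that

$$\bar G_k(s)\ge G_k(s^k)-\xi\quad\text{for every $k$-solution }s.\tag{3}$$

An exact minimizer satisfies (3), because $\bar G_k$ is the tangent of $G_k$ at $s^k$. Put

$$U_k=G_k(s^k)+k\xi,\qquad D_{j,k}=D(X^k,X^j).$$

*Lemma 3:* For $k\ge1$ and $p=p(k)$,

$$U_k-U_{k-1}\ge W_{k-1,k}(s^k)+\beta\max\{D_{k-1,k},D_{p,k}\},\tag{4}$$

$$U_k-U_p\ge W_{p,k}(s^k).\tag{5}$$

*Proof:* Let $\nu=\nu(k)$. For $h>\nu$ we have $[k]_h=[k-1]_h=[p]_h$. For $h\le\nu$ we have $[k]_h=k$, $[k-1]_h=k-2^h$, and $[p]_h=p$. Consequently

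$$G_k=\bar G_{k-1}+W_{k-1,k}+\beta\sum_{h=0}^{\nu}D(\cdot,X^{k-2^h})=\bar G_p+W_{p,k}+\beta(\nu+1)D(\cdot,X^p).$$

Evaluate at $s^k$, and apply (3) at checkpoints $k-1$ and $p$. The terms $h=0$ and $h=\nu$ of the sum are $D_{k-1,k}$ and $D_{p,k}$, and all terms are nonnegative. ∎

*Lemma 4:* We have $U_0\ge0$. For every schedule $y$ on times $0,\dots,t_k$,

$$U_k\le E(y)+\alpha C(y)+A(R(y)+M).$$

*Proof:* The first claim holds because $G_0=\beta HQ\ge0$.

Let $x_i(v,t)$ be $1$ if $y_t(v)=i$ and $0$ otherwise, and let $x_i(o)=0$. Put $d_i(q,q')=|x_i(q)-x_i(q')|$.

For each $v$, split $\{0,\dots,k\}$ into maximal intervals on which $y_{t_j}(v)$ is constant, and split each of these into at most $2H$ members of $\mathcal D$. Let $\zeta_i$ be the sum of $\sqrt{r_v}\,e_{v,J}$ over all modules $v$ and all pieces $J$ on which $v$ is assigned to $i$. Then $\zeta_i^{\mathsf T}b_{v,j}=x_i(v,t_j)$, and

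$$\sum_i|\zeta_i|^2\le\min\{2H(M+R(y)),\ 2^HM\}.$$

So $X_i=\zeta_i\zeta_i^{\mathsf T}$ completes a $k$-solution $s$. It has $W_{0,k}(s)=E(y)+\alpha C(y)+2BR(y)$.

With $\ell=|\zeta_i|^2$, processor $i$ contributes $(\ell+\tau)\ln(1+\ell/\tau)-\ell\le\ell\ln(1+\ell/\tau)$ to $Q(X)$. By (3) and $Q_j\le Q$,

$$U_k\le W_{0,k}(s)+\beta HQ(X)+(k+1)\xi .$$

Since $(k+1)\xi\le1\le M$, the definition of $A$ gives the claim. ∎

### Repairing a weighting

When $D_{j,k}$ is small, the distances at time $t_j$ in solutions $j$ and $k$ agree up to the factor $\kappa$, apart from small errors attached to individual modules.

*Lemma 5:* Let $j<k$. There are numbers $\delta_i(v)\ge0$, with $\delta_i(o)=0$ and

$$\sum_{v,i}r_v\delta_i(v)\le 8HD_{j,k}/\eta+\xi,$$

such that the following holds. For every $i$ and all distinct $u,v\in V\cup\{o\}$, let $d$ and $d'$ be the distances between $(u,t_j)$ and $(v,t_j)$ under $d_i^j$ and $d_i^k$. Then

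$$\max\{d-\kappa d',\ d'-\kappa d\}\le\delta_i(u)+\delta_i(v).\tag{6}$$

*Proof:* Fix $i$, and let $g_{uv}$ be the left side of (6). By linear programming duality, the least possible value of $\sum_v r_v\delta_i(v)$ is the maximum of $\sum\pi_{uv}g_{uv}$. Here $\pi$ ranges over nonnegative weights on unordered pairs whose total at each module $v$ is at most $r_v$.

Fix such a $\pi$, and divide the pairs into two classes according to which expression attains $g_{uv}$. For either class let

$$L=\frac1{2H}\sum\pi_{uv}(b_{u,j}-b_{v,j})(b_{u,j}-b_{v,j})^{\mathsf T}.$$

Then

$$0\preceq L\preceq\frac1H\sum_v r_vb_{v,j}b_{v,j}^{\mathsf T}.$$

The right side is an orthogonal projection of rank $m$, so $L\preceq I$ and $\operatorname{tr}L\le m$.

Apply Lemma 2 to $Y=X_i^j+\tau I$ and $Y'=X_i^k+\tau I$. By condition 2) of the definition, the class contributes at most

$$2H\big(2\Delta(Y',Y)/\eta+(\kappa-1)\tau m\big)$$

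to $\sum\pi_{uv}g_{uv}$. Since $2H(\kappa-1)\le\varepsilon\le1/2$, the two classes together contribute at most $8H\Delta(Y',Y)/\eta+\tau m$. Sum over $i$ and use $\tau mn=\xi$. ∎

*Definition:* Functions $\phi_i$ on a set of points $(v,t)$ are *$\lambda$-admissible* for a solution $(d,X)$ if, for all $i$ and all points $q,q'$ of the set,

$$|\phi_i(q)-\phi_i(q')|\le\lambda d_i(q,q'),\qquad d_i(q,o)/\lambda\le\phi_i(q)\le\lambda d_i(q,o).$$

A weighting is admissible *at time $t$* if it is admissible when regarded as a function on $V\times\{t\}$.

*Lemma 6:* Let $j<k$, and let $\phi$ be $\lambda$-admissible for $s^j$ at time $t_j$, where $1\le\lambda\le\kappa^{H-1}$. We can compute weightings $\psi^t$, for $t_j\le t\le t_k$, that are jointly $\kappa\lambda$-admissible for $s^k$ and satisfy

$$\|\psi^{t_j}-\phi\|\le\beta D_{j,k}/4+2\xi,\tag{7}$$

$$F_t(\psi^t)+B\|\psi^t-\psi^{t-1}\|\le(1+\varepsilon)w_t(s^k)\qquad(t_j<t\le t_k).\tag{8}$$

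*Proof:* Fix $i$ and omit it. Write $d=d^j$ and $d'=d^k$, identify $u$ with $(u,t_j)$, and put $\phi(o)=0$. With $\delta$ from Lemma 5, define

$$\psi(q)=\max\Big\{\frac{d'(q,o)}{\kappa\lambda},\ \min_{u\in V\cup\{o\}}\big[\phi(u)+\lambda\delta(u)+\kappa\lambda\,d'(q,u)\big]\Big\},$$

and let $\psi^t(v)=\psi(v,t)$. Both entries of the maximum are $\kappa\lambda$-Lipschitz for $d'$ and vanish at $o$. The first entry supplies the required lower bound. So $\psi$ is $\kappa\lambda$-admissible, and (8) follows term by term from $\kappa\lambda\le1+\varepsilon$.

Now take $q=(v,t_j)$. The term $u=v$ of the minimum equals $\phi(v)+\lambda\delta(v)$. By (6), every other term is at least

$$\phi(u)+\lambda d(u,v)-\lambda\delta(v)\ge\phi(v)-\lambda\delta(v).$$

Again by (6), the first entry of the maximum is at most $d(v,o)/\lambda+\delta(v)\le\phi(v)+\delta(v)$. Hence $|\psi(q)-\phi(v)|\le\lambda\delta(v)$. Summing, with $\lambda\le2$ and $\beta=64H/\eta$, gives (7). ∎

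### The scheduler

Within a block the scheduler proceeds as follows. Hats refer to Lemma 1.

1) Compute $s^0$ and set $\phi_i^0(v)=d_i^0((v,0),o)$.

2) Suppose the latest checkpoint is $t_{k-1}$ and phase $t$ arrives. If $\sum_{t_{k-1}<t'\le t}F_{t'}(\hat\phi^{k-1})<\gamma$, use $\hat\phi^{k-1}$ in phase $t$.

3) Otherwise set $t_k=t$ and compute $s^k$. Apply Lemma 6 to $\phi^{p(k)}$ with $j=p(k)$, and let $\phi^k=\psi^{t_k}$. Use $\hat\phi^k$ in phase $t$. If $k=K$, the block is *complete*, and the next phase begins a new one.

By induction, $\phi^k$ is $\kappa^{e}$-admissible for $s^k$ at time $t_k$, where $e$ is the number of ones in the binary expansion of $k$. Since $e\le H-1$ for $k<K$, Lemma 6 always applies.

*Lemma 7:* Let $\chi^t$ be the weighting used in phase $t$, with phases now numbered across all blocks. Then $\sum_i\chi_i^t(v)\ge1-2\varepsilon$ for all $v$ and $t$. For every schedule $y$,

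$$\sum_tF_t(\chi^t)+\sum_{t\ge2}\|\chi^t-\chi^{t-1}\|\le\frac{1+5\varepsilon}{1-\varepsilon}\big(E(y)+\alpha C(y)+AR(y)\big)+3AM.$$

*Proof:* Admissibility and Lemma 1 give $\sum_i\hat\phi_i^k(v)\ge1/(1+\varepsilon)-3Mn\gamma\ge1-2\varepsilon$.

Consider one block, and let $U$ be the value of $U_k$ at its last checkpoint. We bound the running cost first. For $k\ge1$, apply Lemma 6 to $\phi^{k-1}$ with $j=k-1$. This application is only for the analysis. Put

$$Z(t)=\|\psi^{t_{k-1}}-\phi^{k-1}\|+(1+\varepsilon)\sum_{t_{k-1}<t'\le t}w_{t'}(s^k).$$

Suppose $Z(t)<\gamma$. Since $B\ge1$ and $r_v\ge1$, (8) shows that each $\psi^{t'}$ with $t'\le t$ has all its entries within $\gamma$ of $\phi^{k-1}$. Lemma 1 then gives $F_{t'}(\hat\phi^{k-1})\le F_{t'}(\psi^{t'})$. So in every case

$$Z(t)\ge\min\Big\{\gamma,\ \sum_{t_{k-1}<t'\le t}F_{t'}(\hat\phi^{k-1})\Big\}.$$

By the checkpoint rule, $Z(t_k)\ge\gamma$, and the phases strictly between $t_{k-1}$ and $t_k$ cost at most $Z(t_k-1)$. Phase $t_k$ costs $F_{t_k}(\hat\phi^k)\le F_{t_k}(\phi^k)\le(1+\varepsilon)w_{t_k}(s^k)$. Therefore phases $t_{k-1}+1,\dots,t_k$ cost at most $Z(t_k)$ in total, and by (7),

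$$\gamma\le Z(t_k)\le(1+\varepsilon)W_{k-1,k}(s^k)+\beta D_{k-1,k}/4+2\xi.\tag{9}$$

Next we bound the movement. By (5), (7), and (8),

$$\|\phi^k-\phi^{p(k)}\|\le\beta D_{p(k),k}/4+2\xi+\frac{1+\varepsilon}{B}(U_k-U_{p(k)}).$$

The intervals $(p(k),k]$ of any one length are disjoint, and there are at most $H$ lengths. Since $U_k$ is nonnegative and nondecreasing, $\sum_k(U_k-U_{p(k)})\le HU$.

In the tree defined by $p$, the subtree rooted at $k\ge1$ consists of the consecutive integers $k,\dots,k+2^{\nu(k)}-1$. The walk that visits $0,1,2,\dots$ in order therefore crosses each edge at most twice. With Lemma 1 and $B=H/\varepsilon$, this gives

$$\sum_k\|\hat\phi^k-\hat\phi^{k-1}\|\le\sum_k\big(\beta D_{p(k),k}/2+4\xi\big)+2\varepsilon(1+\varepsilon)U.\tag{10}$$

Sum the upper bound in (9) over $k$ and add (10). The two divergence terms at checkpoint $k$ total at most $\beta\max\{D_{k-1,k},D_{p(k),k}\}$. So by (4) the result is at most

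$$(1+\varepsilon)(1+2\varepsilon)U+6\le(1+4\varepsilon)U+6.$$

Phases after the last checkpoint cost less than $\gamma\le1$. Passing from the previous block to $\hat\phi^0$ costs at most $3M$, because $\|\phi^0\|=M$ and $\|\phi^K\|\le2M$. The whole block therefore costs at most $(1+4\varepsilon)U+10M$.

Let $S$ be the part of $E(y)+\alpha C(y)+AR(y)$ incurred in the block. Lemma 4 gives $U\le S+AM$. If the block is complete, (9) and (4) give $K\gamma\le2U+2$, and (2) gives $AM\le\varepsilon U$. Then $U\le S/(1-\varepsilon)$ and $10M\le\varepsilon U$, so the block costs at most $(1+5\varepsilon)S/(1-\varepsilon)$.

At most one block is incomplete, and it costs at most $(1+4\varepsilon)S+3AM$. Summing over the blocks proves the lemma. ∎

We can now state the main result.

*Theorem 1:* For two processors and every $0<\varepsilon\le1$ there is a randomized online scheduler such that, for every fixed sequence of phases and every schedule $y$, its expected total cost is at most

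$$(1+\varepsilon)\big(E(y)+C(y)\big)+O\Big(\frac{\log^5(2M/\varepsilon)}{\varepsilon}\Big)\big(R(y)+M\big).$$

Its time per phase is polynomial in $M$, $1/\varepsilon$, and the length of the input seen so far.

*Proof:* First let $\varepsilon\le1/20$, and put $\sigma=1-2\varepsilon$. Draw one number $\theta$ uniformly from $[-\sigma,\sigma]$ and keep it for all phases. In phase $t$, assign $v$ to processor 1 if $\chi_1^t(v)-\chi_2^t(v)>\theta$, and to processor 2 otherwise.

Weights $(x_1,x_2)$ with $x_1+x_2\ge\sigma$ select processor 1 with probability at most

$$\max\{0,\,x_1-x_2+\sigma\}/(2\sigma)\le x_1/\sigma,$$

and similarly for processor 2. Two weight vectors $x,x'$ select different processors with probability at most $(|x_1-x_1'|+|x_2-x_2'|)/(2\sigma)$. This bounds both communication and reassignment.

The expected total cost is thus at most $1/\sigma$ times the left side of Lemma 7, plus $M$ for the first move. Also $(1+5\varepsilon)/((1-\varepsilon)\sigma)\le1+10\varepsilon$. Running the construction with $\varepsilon/20$ in place of $\varepsilon$ gives the stated bound.

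It remains to obtain (3) in polynomial time, since the other steps are linear or convex quadratic programs. The matrices have order less than $m2^{H+1}$, which is polynomial in $Mn/\varepsilon$. One $k$-solution is obtained by setting every distance between distinct points to $1/n$ and taking

$$X_i=\frac1{2n}\Big(\frac{\rho\rho^{\mathsf T}}{H^2}+\frac{\operatorname{diag}(\rho)^2}{H}\Big),\qquad \rho_{v,J}=\sqrt{r_v}.$$

It satisfies all the inequalities, including the semidefinite ones, with inverse-polynomial slack. The ellipsoid method [15] therefore minimizes $G_k$ to any inverse-polynomial additive error $\xi'$ in polynomial time.

The Hessian of $Q$ is at most $1/\tau$ in the Frobenius norm. So there is a polynomially bounded $\Gamma\ge1$ such that, for every $k$-solution $s$ and $0<\mu\le1$,

$$-\xi'\le G_k((1-\mu)s^k+\mu s)-G_k(s^k)\le\mu\big(\bar G_k(s)-G_k(s^k)\big)+\mu^2\Gamma .$$

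Taking $\mu=\xi/(2\Gamma)$ and $\xi'=\xi^2/(4\Gamma)$ gives (3). ∎

Three consequences deserve mention. First, $y$ may be the static assignment that Stone's theorem finds in hindsight for the summed costs, or Bokhari's optimal dynamic schedule. If its running cost $S=E(y)+C(y)$ is at least $R(y)+M$, a suitably chosen $\varepsilon$ bounds the excess over $S$ by $\sqrt{S(R(y)+M)}$ times logarithmic factors.

Second, one more maximum flow per phase recovers the static theorem. Replace the proposed $z_t$ by the minimizer $z_t'$ of $f_t(z)+2r(z,z_t)$, which is an instance of Stone's problem. The saving in running cost covers the additional moves, so Theorem 1 still holds. In addition, $f_t(z_t')\le\min_z f_t(z)+2M$ in every phase. When reassignment is cheap enough relative to the costs of a phase, that phase therefore receives an exactly optimal assignment.

Third, the scheduler need not see even the current phase, provided phases are short. Suppose that $\max_i a_t(v,i)+\sum_u c_t(u,v)\le\ell r_v$ for a known $\ell$ and all $v,t$. Then $f_t(z_{t-1})\le f_t(z_t)+\ell\,r(z_{t-1},z_t)$. Run the scheduler on the costs $f_t/(1+\ell)$ and use $z_{t-1}$ in phase $t$. Theorem 1 holds with its second term multiplied by $1+\ell$.

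We close the section by showing that the coefficient of $R(y)$ is optimal up to logarithmic factors. Part 1) below adapts the random-walk lower bound for prediction with experts [13].

Part 2) uses metrical task systems. In such a system a server on an $N$-point metric space sees a nonnegative cost for each point, moves, and pays the distance moved plus the cost of the point reached. On every $N$-point space the competitive ratio is at least $2N-1$ for deterministic algorithms [8] and $\Omega(\log N)$ for randomized ones [9].

*Theorem 2:* Let there be two processors and $m$ modules with $r_v=1$, and let $0<\varepsilon\le1/4$. Suppose that an online scheduler, on every sequence and against every schedule $y$, has expected cost at most $(1+\varepsilon)(E(y)+C(y))+A'R(y)$ plus a constant independent of the sequence, where $A'\ge0$. Then:

1) $A'=\Omega(1/\varepsilon)$.

2) $A'=\Omega(\log m)$, and $A'\ge2m+1$ if the scheduler is deterministic.

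*Proof:* For 1), in each phase give one fixed module execution cost $1$ on a processor chosen independently and uniformly at random. Let all other costs be zero. With probability $1/2$ the module's current processor is chosen, so the scheduler pays at least $1/2$ per phase in expectation.

Divide time into windows of $w$ phases, and let $y$ use the better processor in each window. By its second and fourth moments, a sum of $w$ random signs has expected absolute value at least $\sqrt{w/3}$. So in each window $y$ has expected running cost at most $w/2-\sqrt{w/12}$ and makes at most one move. As the number of windows grows, we obtain

$$A'\ge\sqrt{w/12}-\varepsilon w/2 .$$

Taking $w=\lceil1/(16\varepsilon^2)\rceil\le1/(8\varepsilon^2)$ gives $A'\ge1/(110\varepsilon)$.

For 2), consider a task system on the points $0,\dots,m$ of the line. Arrange modules $1,\dots,m$ in a chain, with a fictitious module $0$ fixed on processor 1 and a fictitious module $m+1$ fixed on processor 2. Link $j$ joins modules $j$ and $j+1$, and it receives the task cost of point $j$. The two end links are represented by execution costs.

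Point $j$ corresponds to the assignment that cuts only link $j$. This correspondence preserves costs and distances, so every server trajectory gives a schedule of the same cost. Start the scheduler at the assignment corresponding to the server's initial point.

Conversely, every assignment cuts an odd number of links. We follow the scheduler one module move at a time, keeping the server on a cut link and keeping the other cut links in pairs. Let $\Phi$ be the sum of the distances within the pairs, initially zero. A move changes the status of two adjacent links, and there are three cases.

- If neither link was cut, pair them.
- If exactly one was cut, the other takes over its role.
- If both were cut, they disappear. If they were paired together, nothing more is needed. If one held the server, move the server to the partner of the other. Otherwise pair their partners.

In each case the distance moved by the server plus the change in $\Phi$ is at most $1$. The server therefore pays no more than the scheduler, and it is $\max\{1+\varepsilon,A'\}$-competitive on $m+1$ points. The cited bounds give 2), with part 1) covering bounded $m$. ∎

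## V. Extension to Three or More Processors

Lemma 7 and the running-time argument hold for every $n$, so only the rounding must change. We use the rounding of Kleinberg and Tardos [18] in its exponential-clock form [11].

*Theorem 3:* For $n\ge3$ processors and every $0<\varepsilon\le1$ there is a randomized online scheduler such that, for every fixed sequence of phases and every schedule $y$, its expected total cost is at most

$$(1+\varepsilon)\big(E(y)+2C(y)\big)+O\Big(\frac{\log^5(Mn/\varepsilon)}{\varepsilon}\Big)\big(R(y)+M\big).$$

Its time per phase is polynomial in $M$, $n$, $1/\varepsilon$, and the length of the input seen so far.

*Proof:* As before, first let $\varepsilon\le1/20$ and $\sigma=1-2\varepsilon$. Draw independent exponential variables $\omega_1,\dots,\omega_n$ of mean one and keep them for all phases. In phase $t$, assign $v$ to the processor $i$ that maximizes $\chi_i^t(v)/\omega_i$.

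A weight vector $x$ with sum at least $\sigma$ selects $i$ with probability $x_i/\sum_jx_j\le x_i/\sigma$. Two such vectors $x,x'$ with $x_i,x_i'>0$ both select $i$ when $\omega_j>\omega_i\max\{x_j/x_i,\,x_j'/x_i'\}$ for all $j\ne i$. This has probability

$$\frac1{\sum_j\max\{x_j/x_i,\,x'_j/x'_i\}}\ge\frac{\min\{x_i,x_i'\}}{\sum_j\max\{x_j,x_j'\}}.$$

Summing over $i$ shows that they select different processors with probability at most $\sum_i|x_i-x_i'|/\sigma$.

Since now $\alpha=2$, the expected total cost is again at most $1/\sigma$ times the left side of Lemma 7, plus $M$. The proof ends as for Theorem 1. ∎

The factor two is the barrier already known for the static problem. A single phase with very large costs turns an online scheduler into a static approximation algorithm. Assuming the Unique Games Conjecture, it is NP-hard to approximate the static problem for all $n$ within any constant less than two [18], [19].

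## VI. Summary and Conclusions

For two processors, the minimum cut solution loses little when the future is hidden, provided the phases do not react to the scheduler's random choices. The running cost of any schedule can be matched within a factor $1+\varepsilon$. The price is a factor on that schedule's reassignment cost, and on the one-time cost $M$, equal to $1/\varepsilon$ times a power of $\log(2M/\varepsilon)$. Both the factor $1/\varepsilon$ and some logarithmic growth in $m$ are necessary, and so is randomization. For more processors the same holds with the communication cost doubled.

Several questions remain.

1) What is the correct power of the logarithm? Our bounds place it between one and five.

2) When reassignment costs are very unequal, can $M$ be replaced by $m$ inside the logarithm and in the running time?

3) The semidefinite programs are of polynomial size but far too large for practice. Can a small number of maximum flows per phase give the same guarantee?

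4) Can the factor $1+\varepsilon$ be retained when each processor has limited memory?
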